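# Chained Moment Matching: Empirical Interpolation of Gaussian Fields without the Lebesgue Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical interpolation learns, from a few snapshots of a random field, where to place sensors and how to rebuild the field from their readings. Its guarantees in the maximum norm carry a Lebesgue constant, which for a $k$-dimensional model is in general no smaller than order $\sqrt k$. We remove this factor for Gaussian fields. From $O(k)$ snapshots of an arbitrary centered Gaussian field with unknown covariance, we learn $O(k)$ sensors and a linear reconstruction. Its expected maximum error is within a universal constant of the best error attainable from $k$ arbitrary linear measurements with the covariance known. No bound depends on the number of locations, and the number of snapshots has optimal order.

Our scheme treats snapshots as a Gaussian sketch and has two stages. (i) A pilot sketch identifies the increments of the field that govern its maximum. (ii) Moment matching on successively smaller sketches halves the number of unresolved directions until none is left. We also show that selection by variance alone loses a factor $\sqrt{k/\log k}$, and that without Gaussianity the factor $\sqrt k$ is unavoidable.

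## 1 Introduction

In model reduction and sensor placement, one observes a few complete realizations of a field, called snapshots, and must recover later realizations from a few point values. The empirical interpolation method [1] and its discrete variants [5, 11] are the standard tools. They fit a low-dimensional space to the snapshots and then choose points on which that space can be interpolated.

The analysis of these methods bounds the maximum error by a best approximation error times a Lebesgue constant. In dimension $k$, the original bound on this constant is $2^k-1$ [1]. The best general bound is $O(\sqrt k)$ with $2k$ points [14], and for some spaces no projection does better. In the mean-square norm the corresponding loss is only a constant [7, 8]. Since a Lebesgue constant measures the response to the worst residual, while actual residuals are random, we ask:

> *Can sensors learned from $O(k)$ snapshots compete with the best $k$ linear measurements in the maximum norm, up to a constant?*

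We answer yes for every Gaussian field, and no for general fields.

**Snapshots form a Gaussian sketch.** Write the field as $X=Gg$ with $g$ standard Gaussian. A batch of snapshots is then $G\Gamma$ for a Gaussian matrix $\Gamma$, and choosing sensors means selecting rows of $G$ from this sketch. For data selection in finetuning, Dong, Phan, Pan and Lei [10] showed how to divide such a task: the sketch controls the bias, and matching moments inside the sketch controls the variance. We carry this idea to the maximum norm, where there are two obstacles.

**Maxima are governed by increments.** Small error variance at each location does not give a small maximum error. We therefore match the moments of weighted differences $X_s-X_t$. The differences and their weights come from generic chaining on a pilot sketch.

**Selection overfits a sketch in only a few directions.** There are too many subsets for a sketch with $O(k)$ columns to be accurate on all of them. We prove that the selected rule is nevertheless accurate outside a subspace of half the original dimension. A fresh sketch treats that subspace, and so on. Each round tolerates more error on the fine increments, so the sketch sizes sum to $O(k)$.

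Our contributions are as follows:

- We prove that $O(k)$ snapshots and $O(k)$ sensors give a constant-factor guarantee in the maximum norm, with no assumption on the covariance or the domain (Theorem 2.2).
- We prove a halving theorem for moment matching in which the selected set depends on the sketch and the sketch size is independent of the number of candidates (Theorem 3.1).
- We show that variance-based selection fails, that the snapshot count has optimal order, and that Gaussianity cannot be dropped (Propositions 2.1 and 2.3).

### 1.1 Related Works

**Empirical interpolation and sketching.** Randomized bases and oversampling for empirical interpolation are studied in [18, 19], and pivoting on a sketch in [9]. The range-finder argument of [13] works in any norm, so $O(k)$ snapshots span a space whose best approximation error is within a constant of our benchmark. Combined with [14], this gives a factor $O(\sqrt k)$, the best earlier guarantee we know that is independent of the domain. The analysis in [10] concerns mean-square risk and takes probabilities over the sketch for a given subset. Charikar and Waingarten [4] show that sketches with $o(\log N)$ columns, for $N$ candidates, can distort the optimal cost of subset selection.

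**Gaussian fields with known covariance.** Our benchmark is the classical $\ell$-number of a Gaussian vector [15]. Novak and Woźniakowski [17] survey the comparison of point values with linear measurements for a given measure. Maximum-norm bounds derived from conditional variances appear in [21], and sensor placement by column subset selection in [6]. These works take the covariance as given, whereas we must learn both the sensors and the reconstruction.

**Volumes and chaining.** Our selection criterion is Bayesian D-optimality [3]. Maximal volumes are used to compare spans of data points with optimal subspaces in [2, 22], and Lemma B.1 is a nuclear-norm form of that argument. The decomposition into increments is Talagrand's [20].

### 1.2 Notations

Let $[N]=\{1,\dots,N\}$, and let $e_a$ denote coordinate vectors. All index sets are finite. We write $P_F$ and $P_F^\perp$ for the orthogonal projections onto a subspace $F$ and its complement. The Euclidean, Hilbert–Schmidt and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_*$. The Gaussian width of a family $(v_a)$ is
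$$w(v_a)=\mathbb E\max_a|\langle v_a,g\rangle|,$$
where the expectation is over an independent standard Gaussian vector $g$ only. The symbols $C,C_0,C_1,\dots$ denote universal constants, and $C$ may change between occurrences.

## 2 Sensor Selection from Snapshots

Let $X=Gg$, where $g\sim\mathcal N(0,\mathrm{Id}_r)$ and $G\in\mathbb R^{N\times r}$ has full column rank and rows $x_1,\dots,x_N$. Every centered Gaussian field on $N$ locations has this form.

**Rules.** A rule consists of sensors $S\subseteq[N]$ and a matrix $B\in\mathbb R^{N\times |S|}$. Its error on a fresh realization is
$$\operatorname{err}(S,B)=\mathbb E_X\|X-BX_S\|_\infty .$$
The learner sees only independent copies of $X$. A batch of $m$ copies, divided by $\sqrt m$, equals $G\Gamma$, where $\Gamma\in\mathbb R^{r\times m}$ has independent $\mathcal N(0,1/m)$ entries. For any known $\phi\in\mathbb R^N$, the learner can therefore compute the sketch $\Gamma^\top v$ of the unknown vector $v=G^\top\phi$.

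**Benchmark.** Define
$$\ell_k=\min_{\dim F\le k} w(P_F^\perp x_t).$$
This is the least expected maximum error of any reconstruction from $k$ fixed linear measurements of $X$, with $G$ known. Indeed, such measurements reveal $P_Fg$ for some $F$ of dimension at most $k$. The unobserved part $Z=GP_F^\perp g$ is symmetric and independent of them, and $\mathbb E\|Z+c\|_\infty\ge\mathbb E\|Z\|_\infty$ for every $c$.

### 2.1 Selection by Variance: A Polynomial Loss

Two standard designs use the exact covariance. Greedy pivoting repeatedly takes a location of largest conditional variance. Maximal volume selection maximizes $\det\operatorname{Cov}(X_S)$.

**Proposition 2.1 (Variance is not enough (Appendix D)).** *For every $k$ there is a Gaussian field with $\ell_k\le2\sqrt{2\log(2k^2)}$ on which both designs, with any $n\le k^2$ sensors and any reconstruction, have error at least $\sqrt{2/\pi}\;k/\sqrt{n+k}$.*

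With $n=O(k)$, the loss is of order at least $\sqrt{k/\log k}$. Estimating the covariance more accurately would not repair these designs.

### 2.2 Selection by Increments: A Constant Factor

**Theorem 2.2 (Main result I: no Lebesgue constant (Appendix C.3)).** *There is a procedure that, given $k\ge1$ and at most $Ck$ snapshots of any centered Gaussian field, returns a rule with $|S|\le Ck$ such that, with probability at least $0.9$,*
$$\operatorname{err}(S,B)\le C\,\ell_k .$$

The rule can be made interpolatory by returning the observed value at each sensor, which does not increase the error. The theorem also applies to the values of any finite dictionary of linear functionals of $X$, since these form a Gaussian field. The size of the dictionary does not enter.

**Proposition 2.3 (Sharpness (Appendix D)).**

1. *Let $N\ge k$. For any procedure using fewer than $k$ snapshots and fewer than $N$ sensors, there is a Gaussian field with $\ell_k=0$ on which its error is almost surely positive.*
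2. *For every $k$ there is a centered log-concave field that $k$ linear measurements recover with expected maximum error at most $2$, while every reconstruction from $n$ fixed sensors has error at least $\frac13\sqrt k\,e^{-n/k}-1$.*

## 3 Chained Moment Matching

### 3.1 Halve the Unresolved Dimension via Moment Matching

The basic step receives the sketches $\tilde u_a=\Gamma^\top u_a$ of a family $(u_a)_{a\in\mathcal A}$ in $\mathbb R^r$.

> **Algorithm 1: Match.** Input: $(\tilde u_a)$ and integers $q\ge1$, $\kappa\ge6$.
>
> 1. Among sets $I\subseteq\mathcal A$ of size $\min\{(\kappa-1)q,|\mathcal A|\}$, maximize $\det(\mathrm{Id}+\kappa\sum_{b\in I}\tilde u_b\tilde u_b^\top)$.
> 2. For $a\in I$, set $\beta_a=e_a\in\mathbb R^I$. For $a\notin I$, let $\beta_a$ minimize $\|\tilde u_a-\sum_{b\in I}\beta_{ab}\tilde u_b\|^2+\kappa^{-1}\|\beta_a\|^2$.
> 3. Return $I$ and $\beta$.

**Theorem 3.1 (Main result II: halving (Appendix B)).** *Let $(u_a)$ be a fixed family. Suppose that a subspace $F$ with $\dim F\le2q$ satisfies*
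$$\max_a\|P_F^\perp u_a\|\le1,\qquad w(P_F^\perp u_a)\le\omega .$$
*Run Match on a sketch with $m\ge C_1\kappa^8(\kappa q+\omega^2)$ columns. With probability at least $1-2e^{-10\kappa}$, there is a subspace $F'$ with $\dim F'<q$ such that*
$$\operatorname{dist}\Big(u_a-\sum_{b\in I}\beta_{ab}u_b,\ F'\Big)\le1+\frac{10}\kappa\qquad\text{for all }a.$$

The algorithm knows neither $F$ nor $F'$. When $q=1$, no exceptional direction remains.

**Remark 3.2 (The matched moments).** The proof gives
$$\tilde u_a\tilde u_a^\top\preceq5\Big(\mathrm{Id}+\kappa\sum_{b\in I}\tilde u_b\tilde u_b^\top\Big)\qquad\text{for every }a.$$
This is a regularized form of the condition $\tilde\Sigma\preceq c_S\tilde\Sigma_S$ of [10], imposed on each candidate rather than on their average.

### 3.2 Find the Relevant Increments via a Pilot Sketch

Let $K=2^J$ satisfy $4k\le K<8k$. Draw a pilot sketch $G\Gamma_0$ with $m_0=\lceil2^8C_1(2k+4K)\rceil$ columns. Choose $\tilde F\subseteq\mathbb R^{m_0}$ of dimension at most $k$ to minimize
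$$\tilde w=w(z_t),\qquad z_t=P_{\tilde F}^\perp\Gamma_0^\top x_t .$$
Add a dummy location $0$ with $x_0=0$, $z_0=0$ and $e_0=0$. Put $d(s,t)=\|z_s-z_t\|$.

By the majorizing measure theorem, there are sets $T_j\subseteq[N]$ with $|T_j|\le2^{2^j}$ and maps $\pi_j:[N]\to T_j$ such that
$$\sum_{j=0}^J2^{j/2}d(t,\pi_j(t))\le C_0\tilde w\qquad\text{for all }t. \tag{1}$$
Set $T_{-1}=\{0\}$ and $\pi_{-1}(t)=0$. All of these objects depend only on the pilot snapshots.

Given a positive scale $W\ge\tilde w$, define *probes* $\phi_a\in\mathbb R^N$ with *tolerances* $\sigma_a$. They are of two kinds.

- **Links.** For $0\le j\le J$ and $(s,t)\in T_j\times T_{j-1}$, a link of level $j$ is
$$\phi_a=\frac{e_s-e_t}{4\cdot2^{j/2}\,(d(s,t)+W/\sqrt K)},\qquad\sigma_a=2^{-j/2}.$$
- **Remainders.** For $t\in[N]$,
$$\phi_a=\frac{e_t-e_{\pi_J(t)}}{4(C_0+1)W},\qquad\sigma_a=K^{-1/2}.$$

Each probe can be read with at most two sensors.

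**Proposition 3.3 (Calibration (Appendix C.1)).**

1. *There are known coefficients with $e_t=\sum_a\alpha_{ta}\phi_a$ and $\sum_a|\alpha_{ta}|\le CW$ for all $t\in[N]$.*
2. *Fix a deterministic $W\ge100\ell_k$ with $W>0$. With probability at least $0.98$, we have $\tilde w\le W$, and there is a subspace $F_0$ with $\dim F_0<K$ such that*
$$\|P_{F_0}^\perp G^\top\phi_a\|\le\sigma_a\ \text{ for all }a,\qquad w\big(P_{F_0}^\perp G^\top\phi_a:\ a\text{ a remainder}\big)\le1 .$$

### 3.3 Control the Maximum via Shrinking Sketches

For $0\le i\le J$, set
$$q_i=K2^{-i},\qquad\eta_i=2^{i/4}K^{-1/2},\qquad\sigma_a^{(i)}=\max\{\sigma_a,\eta_i\}.$$
For $i\ge1$, set
$$\kappa_i=30i^2,\qquad m_i=\big\lceil C_1\kappa_i^8(\kappa_iq_i+C_2^2\eta_i^{-2})\big\rceil,$$
where $C_2$ is the constant in Lemma C.1. Let $A_0=1$ and $A_i=A_{i-1}(1+10/\kappa_i)$. Then $1\le A_i\le e^{\pi^2/18}<2$.

> **Algorithm 2: Chained Moment Matching at scale $W$.**
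>
> 1. Build the probes of Section 3.2, and set $\phi_a^{(0)}=\phi_a$.
> 2. For $i=1,\dots,J$, use $m_i$ fresh snapshots to sketch the vectors $u_a=G^\top\phi_a^{(i-1)}/(A_{i-1}\sigma_a^{(i)})$. Run Match with $(q_i,\kappa_i)$ to obtain $I_i$ and $\beta$. Set
> $$\phi_a^{(i)}=\phi_a^{(i-1)}-\sum_{b\in I_i}\beta_{ab}\frac{\sigma_a^{(i)}}{\sigma_b^{(i)}}\phi_b^{(i-1)}.$$
> 3. Let $S$ be the union of the supports of the probes $\phi_b$ with $b\in I_1\cup\dots\cup I_J$. Reconstruct by
> $$\hat X_t=\sum_a\alpha_{ta}\big\langle\phi_a-\phi_a^{(J)},X\big\rangle .$$

By induction, $\phi_a-\phi_a^{(i)}$ lies in the span of the probes selected in rounds $1,\dots,i$. Hence $\hat X$ is a known linear function of $X_S$.

**Theorem 3.4 (Guarantee at a fixed scale (Appendix C.2)).** *Algorithm 2 uses $O(k)$ snapshots and $O(k)$ sensors. For a deterministic $W\ge100\ell_k$ with $W>0$, with probability at least $0.97$ we have $\tilde w\le W$ and $\mathbb E_X\|X-\hat X\|_\infty\le C_3W$.*

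One more snapshot suffices to choose $W$, which yields Theorem 2.2.

**Remark 3.5 (Why the tolerances grow).** Up to powers of $i$, round $i$ costs $\eta_i^{-2}=K2^{-i/2}$ snapshots. It may perturb the finer probes by $O(\eta_i)$, but only within a space of dimension about $q_i$. This adds about $\eta_i\sqrt{q_i}=2^{-i/4}$ to their expected maximum. Both series converge, so no factor $\log k$ appears.

## 4 Discussion, Limitations, and Future Directions

For Gaussian fields, $\Theta(k)$ snapshots are necessary and sufficient to learn $O(k)$ sensors that compete with the best $k$ linear measurements in the maximum norm. Sketching and moment matching suffice for this, once they are applied to increments and repeated on the directions that selection overfits.

The result concerns the numbers of snapshots and sensors. Its constants are large, and we claim no running-time bound, since the procedure minimizes a width and maximizes determinants exactly. It remains open whether a comparably accurate method can be as simple as classical empirical interpolation, and whether $O_\varepsilon(k)$ snapshots and sensors can give the factor $1+\varepsilon$.

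## Appendix A: Standard Gaussian Tools

We use the following facts for a finite family $(v_a)$.

- **Projection.** For an orthogonal projection $P$, we have $w(Pv_a)\le w(v_a)$. This is Jensen's inequality.
- **Concentration** [16]. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/(2L^2)}$. The same holds below the mean.
- **Sudakov's inequality** [16]. The family contains a $\theta$-net of size at most $\exp(Cw(v_a)^2/\theta^2)$.
- **The Chevet–Gordon inequality** [12]. For a sketch with $m$ columns, $\mathbb E\max_a\|\Gamma^\top v_a\|\le\max_a\|v_a\|+w(v_a)/\sqrt m$.
- **The majorizing measure theorem** [20]. There are subfamilies $V_j$ with $|V_j|\le2^{2^j}$ and $\max_a\sum_{j\ge0}2^{j/2}\operatorname{dist}(v_a,V_j)\le C_0w(v_a)$.

If $\max_a\|v_a\|\le R$, the second and fourth facts give
$$\mathbb P\Big[\max_a\|\Gamma^\top v_a\|>(1+s)R+w(v_a)/\sqrt m\Big]\le e^{-ms^2/2}. \tag{2}$$

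We also need a small-ball bound. If $Z$ is a centered Gaussian vector with $\mu=\mathbb E\|Z\|_\infty>0$, then
$$\mathbb P\big[\|Z\|_\infty\le\theta\mu\big]\le\sqrt{2\theta}. \tag{3}$$
To prove this, assume $\theta\le1/2$, and let $x$ be $\mu$ divided by the largest coordinate standard deviation. That coordinate bounds the probability by $\theta x$, and concentration bounds it by $e^{-x^2/8}$. Take the geometric mean and use $xe^{-x^2/8}\le2$.

## Appendix B: Proofs for Section 3.1

### B.1 A Volume Lemma

**Lemma B.1.** *Let $(y_a)$ be a family in a Euclidean space, let $n\ge0$, and let $M$ be a linear map with $\|My_a\|\le\gamma$ for all $a$. Suppose that $\|M|_L\|_*\ge\nu>0$ for every $(n+1)$-dimensional subspace $L$ spanned by members of the family. Let $E$ be the span of $n$ members of maximal $n$-dimensional volume, or the span of the whole family if its rank is at most $n$. Then*
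$$\operatorname{dist}(y_a,E)\le\gamma(n+1)/\nu\qquad\text{for all }a.$$

*Proof.* Suppose $h=\operatorname{dist}(y_a,E)>0$. The $n$ selected vectors together with $y_a$ form a basis $(y_b)$ of such a subspace $L$. Let $(y_b^*)$ be the dual basis in $L$.

The distance of $y_b$ from the span of the other $n$ vectors is $1/\|y_b^*\|$. It also equals the volume of all $n+1$ vectors divided by the volume of those $n$. By maximality, it is at least $h$. Since $M|_L=\sum_b(My_b)(y_b^*)^\top$, we obtain $\nu\le(n+1)\gamma/h$. ∎

### B.2 A Near-Isometry Valid for All Subsets

For a family $(u_a)_{a\in\mathcal A}$ and an integer $\kappa\ge2$, define
$$\hat u_a=(u_a,\kappa^{-1/2}e_a)\in\mathbb R^r\oplus\mathbb R^{\mathcal A},\qquad\hat\Gamma=\Gamma^\top\oplus\mathrm{Id}.$$

**Lemma B.2.** *Let $(u_a)$ and $F$ be fixed, with $\dim F\le\kappa q$ and $w(P_F^\perp u_a)\le\omega$. Let $m\ge C_1\kappa^8(\kappa q+\omega^2)$. With probability at least $1-e^{-10\kappa}$,*
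$$\|\hat\Gamma|_L\|_*\ge(1-1/\kappa)\,q$$
*for every $q$-dimensional subspace $L$ contained in the span of at most $\kappa q$ of the vectors $\hat u_a$.*

*Proof.* Put $D=\kappa q$, $\theta=1/(6\kappa^2)$ and $\rho_a=P_F^\perp u_a$. The hypothesis reads $m\ge6^{-4}C_1\theta^{-4}(D+\omega^2)$, and we take $C_1$ large.

**A net.** The family $(\rho_a)$ contains a $\theta$-net $\mathcal N$ with $\log|\mathcal N|\le C\omega^2/\theta^2$. Write $\rho_a=\bar\rho_a+\zeta_a$, where $\bar\rho_a\in\mathcal N$ and $\|\zeta_a\|\le\theta$. Then $w(\zeta_a)\le2\omega\le\theta\sqrt m$. By (2), except with probability $e^{-m/2}$,
$$\max_a\|\Gamma^\top\zeta_a\|\le3\theta. \tag{4}$$

**Spans of net points.** Let $V$ be spanned by $F$ and a $D$-tuple of net points, so that $p=\dim V\le2D\le m$. Let $\delta_V$ be the Hilbert–Schmidt distance from $\Gamma^\top|_V$ to the set of linear isometries $V\to\mathbb R^m$. In terms of the singular values $s_j$ of $\Gamma^\top|_V$,
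$$\delta_V^2\le\sum_j(s_j-1)^2\le\sum_j(s_j^2-1)^2 .$$
The last sum has mean $p(p+1)/m$. Hence $\mathbb E\delta_V\le3D/\sqrt m\le\theta\sqrt D/2$.

The function $\delta_V$ is $m^{-1/2}$-Lipschitz in $\sqrt m\,\Gamma$. By concentration and a union bound,
$$\delta_V\le\theta\sqrt D\qquad\text{for all such }V, \tag{5}$$
except with probability $|\mathcal N|^De^{-m\theta^2D/8}\le e^{-m\theta^2D/16}$. The two failure probabilities sum to at most $e^{-10\kappa}$.

**Arbitrary subsets.** Assume (4) and (5). Let $L\subseteq\operatorname{span}\{\hat u_a:a\in I\}$, with $|I|\le D$ and $\dim L=q$. Each $y\in L$ has a unique expansion $y=\sum_{a\in I}c_a\hat u_a$, and its second component shows that $\|c\|\le\sqrt\kappa\,\|y\|$.

Define $R$ on $L$ by $Ry=(\sum_ac_a\zeta_a,0)$. With $\tau=\theta\sqrt{\kappa D}=\sqrt q/(6\kappa)$, we have
$$\|R\|_{\rm HS}\le\tau,\qquad\|\hat\Gamma R\|_{\rm HS}\le3\tau .$$

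Let $\iota$ be the inclusion map of $L$. The first component of $(\iota-R)y$ lies in $V=F+\operatorname{span}\{\bar\rho_a:a\in I\}$. By (5), $\Gamma^\top|_V=O+\Delta$ for an isometry $O$ and a map with $\|\Delta\|_{\rm HS}\le\tau$. Therefore
$$\hat\Gamma\iota=(O\oplus\mathrm{Id})(\iota-R)+(\Delta\oplus0)(\iota-R)+\hat\Gamma R .$$
All these maps have rank at most $q$. The first term has nuclear norm $\|\iota-R\|_*\ge q-\tau\sqrt q$. The second has nuclear norm at most $\|\Delta\|_{\rm HS}\|\iota-R\|_{\rm HS}\le\tau(\sqrt q+\tau)$, and the third at most $3\tau\sqrt q$. Thus
$$\|\hat\Gamma|_L\|_*\ge q-5\tau\sqrt q-\tau^2\ge q-q/\kappa. \qquad∎$$

### B.3 Proof of Theorem 3.1

Let $n=(\kappa-1)q$. If $|\mathcal A|\le n$, all residuals vanish, so assume $|\mathcal A|>n$.

Since $\omega/\sqrt m\le1/(2\kappa)$, inequality (2) gives $\max_a\|\Gamma^\top P_F^\perp u_a\|\le1+1/\kappa$, except with probability $e^{-m/(8\kappa^2)}\le e^{-10\kappa}$. Assume this event and the event of Lemma B.2.

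**Matching in the sketch.** Each vector $\hat\Gamma\hat u_a=(\tilde u_a,\kappa^{-1/2}e_a)$ lies within distance
$$\sqrt{(1+1/\kappa)^2+1/\kappa}\le1+2/\kappa$$
of the subspace $\Gamma^\top F\oplus0$, whose dimension is at most $2q$. Step 1 of Match selects $n$ of these vectors with maximal volume. Step 2 computes orthogonal projections onto their span.

Apply Lemma B.1 with $M$ the projection onto $(\Gamma^\top F\oplus0)^\perp$. Every $(n+1)$-dimensional space contains a subspace of dimension $n+1-2q$ on which $M$ is isometric, so we may take $\nu=n+1-2q$. For $y_a=\hat u_a-\sum_{b\in I}\beta_{ab}\hat u_b$, this gives
$$\|\hat\Gamma y_a\|\le\gamma:=\Big(1+\frac2\kappa\Big)\frac{\kappa-1}{\kappa-3}.$$
For $a\notin I$, the square of the left side equals $\kappa^{-1}+\tilde u_a^\top(\mathrm{Id}+\kappa\sum_{b\in I}\tilde u_b\tilde u_b^\top)^{-1}\tilde u_a$. Since $\gamma^2<5$, Remark 3.2 follows.

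**Lifting.** Any $q$ of the vectors $y_a$ lie in the span of at most $n+q=\kappa q$ of the vectors $\hat u_a$. By Lemma B.2, we may apply Lemma B.1 to $(y_a)$ with $q-1$ selected vectors, $M=\hat\Gamma$ and $\nu=(1-1/\kappa)q$. We obtain a subspace $E$ with $\dim E<q$ and
$$\operatorname{dist}(y_a,E)\le\frac{\gamma\kappa}{\kappa-1}=\frac{\kappa+2}{\kappa-3}\le1+\frac{10}\kappa .$$
Take $F'$ to be the image of $E$ under projection onto $\mathbb R^r$. ∎

## Appendix C: Proofs for Sections 3.2, 3.3 and 2.2

### C.1 Proof of Proposition 3.3

**Part 1.** Telescope:
$$e_t=\sum_{j=0}^J\big(e_{\pi_j(t)}-e_{\pi_{j-1}(t)}\big)+\big(e_t-e_{\pi_J(t)}\big).$$
This expresses $e_t$ through probes with positive coefficients whose sum is
$$4\sum_{j=0}^J2^{j/2}\Big(d(\pi_j(t),\pi_{j-1}(t))+\frac W{\sqrt K}\Big)+4(C_0+1)W .$$
For $j=0$, the distance is $\|z_{\pi_0(t)}\|\le\sqrt{\pi/2}\,\tilde w$. By (1) and the triangle inequality, the weighted distances with $j\ge1$ sum to at most $(1+\sqrt2)C_0\tilde w$. Finally, $\sum_{j\le J}2^{j/2}\le4\sqrt K$. The total is at most $CW$.

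**Part 2.** Let $F$ attain $\ell_k$. Testing the subspace $\Gamma_0^\top F$ in the definition of $\tilde w$ gives $\tilde w\le w(\Gamma_0^\top P_F^\perp x_t)$. For fixed $h\in\mathbb R^{m_0}$, the vector $\Gamma_0h$ has the law of $\|h\|g/\sqrt{m_0}$. Averaging over a standard Gaussian $h$ gives $\mathbb E\tilde w\le\ell_k$. By Markov's inequality, $\tilde w\le W$ with probability at least $0.99$.

Consider the deterministic family
$$u_{st}=\sqrt K\,(x_s-x_t)/W,\qquad 0\le s,t\le N.$$
It satisfies $w(P_F^\perp u_{st})\le2\sqrt K$. By the choice of $m_0$, Lemma B.2 applies with $\kappa=2$ and $q=k$, and fails with probability at most $e^{-20}$. Assume that both events hold, and define
$$y_{st}=\frac{\hat u_{st}}{1+\sqrt K\,d(s,t)/W},\qquad M=(P_{\tilde F}^\perp\oplus\mathrm{Id})\,\hat\Gamma_0 .$$
Then $\|My_{st}\|\le1$. The rescaling depends on the sketch, but it does not change any span.

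Let $L$ be a $2k$-dimensional space spanned by vectors $y_{st}$. It contains a $k$-dimensional subspace $L'$ with $\hat\Gamma_0L'\perp\tilde F\oplus0$. Hence
$$\|M|_L\|_*\ge\|\hat\Gamma_0|_{L'}\|_*\ge k/2 .$$
Lemma B.1 with $n=2k-1$ gives a space $E$ with $\dim E<2k$ and $\operatorname{dist}(y_{st},E)\le4$ for all $s,t$.

Let $F_0$ be the sum of $F$ and the projection of $E$ onto $\mathbb R^r$. Then $\dim F_0<3k<K$ and
$$\|P_{F_0}^\perp(x_s-x_t)\|\le4\big(d(s,t)+W/\sqrt K\big)\qquad\text{for all }s,t.$$
This is the required bound for links. It also gives the bound for remainders, because (1) implies $d(t,\pi_J(t))\le C_0W/\sqrt K$. Since $F\subseteq F_0$, the projected remainders have width at most $2\ell_k/(4W)\le1$. ∎

### C.2 Proof of Theorem 3.4

The number of sensors is at most $2\sum_i\kappa_iq_i\le360K$. The number of snapshots is
$$m_0+\sum_{i=1}^Jm_i\le CK+CK\sum_{i\ge1}\big(i^{18}2^{-i}+i^{16}2^{-i/2}\big)=O(k).$$

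Condition on the event in part 2 of Proposition 3.3. Put $v_a^{(i)}=G^\top\phi_a^{(i)}$. We construct subspaces $F_i$, each determined by $G$ and the sketches up to round $i$, such that the vectors $\rho_a^{(i)}=P_{F_i}^\perp v_a^{(i)}$ satisfy
$$\dim F_i<q_i,\qquad\|\rho_a^{(i)}\|\le A_i\sigma_a^{(i)}\ \text{ for all }a. \tag{H$_i$}$$
Since $\sigma_a^{(0)}=\sigma_a$, Proposition 3.3 gives (H$_0$). The next lemma supplies the width bound needed to continue.

**Lemma C.1.** *If (H$_0$), …, (H$_i$) hold, then $w(\rho_a^{(i)})\le C_2$, where $C_2$ is a universal constant that does not depend on the batch sizes.*

*Proof.* For $1\le l\le i$, every difference $\rho_a^{(l)}-\rho_a^{(l-1)}$ lies in
$$E_l=F_{l-1}+F_l+\operatorname{span}\{v_b^{(l-1)}:b\in I_l\},$$
and $\dim E_l\le(\kappa_l+3)q_l$.

Let $l(a)$ be the largest $l\in\{0,\dots,i\}$ with $\eta_l\le\sigma_a$. For $l>l(a)$, we have $\sigma_a^{(l-1)}\le\sigma_a^{(l)}=\eta_l$, so $\|\rho_a^{(l)}-\rho_a^{(l-1)}\|\le4\eta_l$. Consequently,
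$$\max_a|\langle\rho_a^{(i)},g\rangle|\le\max_a|\langle\rho_a^{(l(a))},g\rangle|+4\sum_{l=1}^i\eta_l\|P_{E_l}g\| .$$
The last term has mean at most $4\sum_{l\ge1}2^{-l/4}\sqrt{30l^2+3}$, a finite constant.

It remains to bound the first term. A remainder has $l(a)=0$, so the remainders contribute at most $1$ by Proposition 3.3. There are at most $2^{2^{j+1}}$ links of level $j$, and each satisfies $\|\rho_a^{(l(a))}\|\le2\sigma_a=2\cdot2^{-j/2}$. Thus, for $s\ge6$, the maximum over links exceeds $s$ with probability at most
$$\sum_{j\ge0}2\cdot2^{2^{j+1}}e^{-2^js^2/8}\le\sum_{j\ge0}e^{-2^js^2/16}\le2e^{-s^2/16}.$$
Its mean is therefore bounded by a constant. ∎

Suppose now that (H$_0$), …, (H$_{i-1}$) hold, and condition on all earlier sketches. The family $u_a=v_a^{(i-1)}/(A_{i-1}\sigma_a^{(i)})$ is then fixed. By (H$_{i-1}$) and Lemma C.1,
$$\dim F_{i-1}<2q_i,\qquad\|P_{F_{i-1}}^\perp u_a\|\le1,\qquad w(P_{F_{i-1}}^\perp u_a)\le C_2/\eta_i .$$
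Theorem 3.1 applies to the fresh batch of $m_i$ snapshots. Since
$$v_a^{(i)}=A_{i-1}\sigma_a^{(i)}\Big(u_a-\sum_{b\in I_i}\beta_{ab}u_b\Big),$$
it yields (H$_i$), except with probability $2e^{-300i^2}$. These probabilities sum to less than $0.01$.

Finally, $q_J=1$ forces $F_J=\{0\}$, so Lemma C.1 gives $w(v_a^{(J)})\le C_2$. By part 1 of Proposition 3.3,
$$X_t-\hat X_t=\sum_a\alpha_{ta}\langle v_a^{(J)},g\rangle ,$$
and hence $\mathbb E_X\|X-\hat X\|_\infty\le CC_2W=:C_3W$. ∎

### C.3 Proof of Theorem 2.2

The pilot sketch almost surely has rank $\min\{r,m_0\}$, and $m_0>k$. If its rank is at most $k$, it has the same range as $G$. Interpolation on $r$ independent rows then recovers $X$ exactly. Otherwise, both $\tilde w$ and $\ell_k$ are positive.

In that case, consider the scales $W\in2^{\mathbb Z}$ with $W\ge\tilde w$. Run Algorithm 2 at each scale on the same batches, whose sizes do not depend on $W$. Let $\mu_W$ be the true error of the resulting rule. Draw one more snapshot $X'$, and accept $W$ if its rule reconstructs $X'$ with maximum error at most $100C_3W$. Return the rule at the smallest accepted scale, or the zero rule if there is none.

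Let $W_*$ be the power of two with $100\ell_k\le W_*<200\ell_k$. It is deterministic. By Theorem 3.4 and Markov's inequality, with probability at least $0.96$ it is among the scales and is accepted.

Condition on the batches. By (3), a scale $W=2^{-j}W_*$ with $j\ge0$ and $\mu_W>C_4W_*$ is accepted with probability at most $\sqrt{200C_32^{-j}/C_4}$. For large $C_4$, these probabilities sum to at most $0.01$. Thus, with probability at least $0.95$, the returned rule has error at most $C_4W_*\le200C_4\ell_k$. ∎

## Appendix D: Proofs of the Lower Bounds

For $\theta\in\mathbb R^k$, define $f_\theta(u)=\langle u,\theta\rangle/\sqrt k$ on the cube $\{\pm1\}^k$. Then $\|f_\theta\|_\infty=\|\theta\|_1/\sqrt k$. Below, $\theta$ is standard Gaussian.

### D.1 Proof of Proposition 2.1

The field has the values $f_\theta(u)$ on the cube. It also has $k^2$ further locations with values
$$X_{ij}=2(\theta_i+\xi_{ij}),\qquad i,j\in[k],$$
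where the $\xi_{ij}$ are independent standard Gaussians. Measuring $\theta$ leaves only the terms $2\xi_{ij}$, which gives the bound on $\ell_k$.

A cube location has conditional variance at most $1$. An unselected location $(i,j)$ has conditional variance at least $4$. Hence greedy pivoting selects no cube location when $n\le k^2$. Neither does maximal volume selection, since an exchange would increase the determinant.

If $n_i$ sensors have first index $i$, the conditional variance of $\theta_i$ is $1/(1+n_i)$. By the symmetry argument of Section 2 and convexity, the error on the cube is at least
$$\sqrt{\frac2{\pi k}}\sum_{i=1}^k(1+n_i)^{-1/2}\ge\sqrt{\frac2\pi}\,\frac k{\sqrt{n+k}}. \qquad∎$$

### D.2 Proof of Proposition 2.3

**Part 1.** Draw $G\in\mathbb R^{N\times k}$ with independent standard Gaussian entries, so that $\ell_k=0$. Given a sketching matrix $\Gamma$ with fewer than $k$ columns, choose a unit vector $y$ orthogonal to its range. Then $Gy$ is standard Gaussian in $\mathbb R^N$ and independent of the snapshots. Zero error requires $Gy=B(Gy)_S$, which has probability zero when $|S|<N$. Fubini's theorem gives a fixed $G$ with the stated property.

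**Part 2.** Let $X_u=f_\theta(u)+\xi_u$ on the cube, with independent $\xi_u$ uniform on $[-1,1]$. Measure the $k$ averages $c_i=2^{-k}\sum_uu_iX_u$, and reconstruct $X_u$ by $\sum_ic_iu_i$. The expected maximum error is at most $1+k2^{-k/2}/\sqrt3\le2$.

Now let $\hat X$ be a function of $X_S$, with $|S|=n$. Choose $\hat\theta$ to minimize $\|f_{\hat\theta}-\hat X\|_\infty$. Then
$$\|\theta-\hat\theta\|_1/\sqrt k\le2\|f_\theta-\hat X\|_\infty\le2\big(\|X-\hat X\|_\infty+1\big). \tag{6}$$

Each $X_u$ has variance $4/3$, and each $\xi_u$ has differential entropy $\log2$. The mutual information between $\theta$ and $X_S$ is therefore at most $n\big(\tfrac12\log(8\pi e/3)-\log2\big)\le n$.

Put $D=\mathbb E\|\theta-\hat\theta\|_1/k$. The Laplace distribution maximizes entropy for a given mean absolute value, so
$$k\log(2eD)\ge h(\theta-\hat\theta)\ge h(\theta\mid X_S)\ge\tfrac k2\log(2\pi e)-n .$$
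Thus $D\ge\sqrt{\pi/(2e)}\,e^{-n/k}\ge\frac23e^{-n/k}$. Taking expectations in (6) completes the proof. ∎
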